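# Sharp Bottleneck Bounds from the Continuous Unified Ricci Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2024) justify the *Continuous Unified Ricci Curvature* (**CURC**) as a measure of bottlenecks through the lower bound $(KR+\Lambda)/D$ on the Dirichlet isoperimetric constant outside a ball. We strengthen their theorem in two ways. **Firstly**, we prove an inequality for an arbitrary *base set* and *averaged* curvature. For a single base vertex it removes the radius $D$ and gives $K+\Lambda/R$, which we show to be optimal. For two disjoint sets at distances between $R$ and $D$, it bounds the sum of their Dirichlet constants from below with a loss of order $\sqrt{1+\log(D/R)}$. This order is also optimal. **Secondly**, we prove that every set $\Omega$ has boundary measure at least $K\,\mathfrak m(\Omega)(1-\mathfrak m(\Omega))$, where $K$ is the least curvature of an ordered pair *separated by* $\Omega$. This bound is sharp and has no distance parameters.

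## 1 Introduction

Curvature is a standard tool for locating bottlenecks in graph learning (Topping et al., 2022). Attention produces directed and weighted propagation graphs, for which Lin et al. (2024) introduced CURC. Their Theorem 3.11, adapted from Proposition 9.6 of Ozawa et al. (2020), fixes a vertex $x$ and assumes

$$
\kappa_{\rm CURC}(x,y)\ge K\ \text{ and }\ d(x,y)\le D\quad(y\ne x),\qquad \mathcal H_x\ge\Lambda, \tag{H}
$$

where $-\mathcal H_x$ is the mean length of a step from $x$. Its conclusion, for $E_R(x)=\{y:d(x,y)\ge R\}$, is

$$
\mathcal I^D_{E_R(x)}\ge\frac{KR+\Lambda}{D}. \tag{1}
$$

This estimate has three limitations. Edge lengths are reciprocal weights, so small weights can make $D$ arbitrarily large. One negatively curved pair $(x,y)$ makes the bound vacuous. Finally, only sets beyond distance $-\Lambda/K$ from $x$ are covered.

Firstly, we replace $x$ by a **base set** and the minimum of the curvature by an average (Theorem 3.1). Under (H), the result specializes to

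$$
\mathcal I^D_{E_R(x)}\ge\frac{KR+\Lambda}{R}. \tag{2}
$$

This gains the unbounded factor $D/R$ over (1), and no better bound follows from (H). The proof uses optimal transport with a logarithmic cost and a penalized marginal.

Secondly, we show that the curvature **across a cut** controls that cut, with the sharp constant (Theorem 3.4). The same conclusion follows from the Lichnerowicz inequality when *all* pairs have curvature at least $K$ (Ollivier, 2009; Lin, Lu and Yau, 2011; Ozawa et al., 2020). We assume nothing about pairs on the same side of the cut.

All our sharpness examples use the reciprocal edge lengths of CURC. Appendix A contains the proofs, and Appendix B compares the results with earlier work.

## 2 Directed and Weighted Propagation Graphs

**Preliminary.** A *propagation graph* is a finite, strongly connected directed graph on $\mathcal V$, with weights $\omega(x,y)\ge0$ and $\omega(x,x)=0$. Let $W(x,y)=\omega(x,y)/\sum_z\omega(x,z)$. The *Perron measure* $\mathfrak m$ is the stationary probability measure of $W$. The *mean transition kernel* is

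$$
\mu_x(y)=\mu(x,y)=\tfrac12\Big(W(x,y)+\frac{\mathfrak m(y)}{\mathfrak m(x)}W(y,x)\Big).
$$

The numbers $\mathfrak m_{xy}=\mathfrak m(x)\mu(x,y)$ are symmetric in $x,y$. Hence $\mathcal Lf(x)=f(x)-\sum_y\mu(x,y)f(y)$ is self-adjoint for $\langle f,g\rangle=\sum_x\mathfrak m(x)f(x)g(x)$. Variances refer to $\mathfrak m$, and $\mathfrak m^A$ denotes $\mathfrak m$ conditioned on $A$.

Let $d$ be the directed path distance with edge lengths $1/\omega$. It is an *asymmetric distance*: it is nonnegative, vanishes exactly on the diagonal and obeys the triangle inequality. It equals the $\varepsilon$-masked distance of Lin et al. for all small $\varepsilon$. Put $\mathcal H_x=-\sum_z\mu(x,z)d(x,z)$. We write $\mathcal W_1$ for the optimal transport cost associated with $d$.

**Definition 2.1 (CURC and idle-CURC).** Let $\mu_x^\alpha=(1-\alpha)\delta_x+\alpha\mu_x$. For $x\ne y$, set

$$
\kappa_{\rm CURC}(x,y)=1-\frac{\mathcal W_1(\mu_x,\mu_y)}{d(x,y)},\qquad
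\kappa(x,y)=\sup_{0<\alpha\le1}\frac1\alpha\Big(1-\frac{\mathcal W_1(\mu_x^\alpha,\mu_y^\alpha)}{d(x,y)}\Big).
$$

Taking $\alpha=1$ shows that $\kappa\ge\kappa_{\rm CURC}$. We prove the inequalities for $\kappa$ and their sharpness for $\kappa_{\rm CURC}$, which is the stronger choice in each case.

**Definition 2.2 (Dirichlet isoperimetric constant).** For nonempty $\Omega,U\subset\mathcal V$, set

$$
\mathfrak m(\partial\Omega)=\sum_{y\in\Omega,\ z\notin\Omega}\mathfrak m_{yz},\qquad
h(\Omega)=\frac{\mathfrak m(\partial\Omega)}{\mathfrak m(\Omega)},\qquad
\mathcal I^D_U=\min_{\emptyset\ne\Omega\subset U}h(\Omega).
$$

The superscript stands for "Dirichlet". We always take $R>0$ and $E_R(x)\ne\emptyset$.

## 3 Isoperimetric Properties of CURC

The results of this section hold, with the same proofs, for every finite irreducible reversible Markov chain with an asymmetric distance. In particular, they cover the unit edge lengths of Ozawa et al. (2020).

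### 3.1 From a Base Vertex to a Base Set

**Theorem 3.1 (Base set inequality).** *Let $A,B\subset\mathcal V$ be disjoint and nonempty. Let $R>0$ and $\ell\ge0$ satisfy*

$$
d(x,y)\ge R,\qquad d(x',y)\le e^{\ell}d(x,y)\qquad(x,x'\in A,\ y\in B).
$$

*Fix $\varepsilon>0$ and put $\gamma=\sqrt{1+2\ell(1+1/\varepsilon)}$. There is a probability measure $\pi$ on $A\times B$, with first marginal at most $(1+\varepsilon)\mathfrak m^A$ and second marginal $\mathfrak m^B$, such that*

$$
\gamma\,h(B)\ \ge\ \sum_{x,y}\pi(x,y)\kappa(x,y)-\frac{1+\varepsilon}{\mathfrak m(A)}\sum_{x\in A,\ z\notin A}\mathfrak m_{xz}\min\Big\{\frac{d(x,z)}R,\ \gamma+1\Big\}. \tag{3}
$$

See Appendix A.2 for the proof. For $A=\{x\}$ we can take $\ell=0$, so $\gamma=1$. Letting $\varepsilon\to0$ gives the improvement of (1).

**Corollary 3.2 (One base vertex).** *Every nonempty $\Omega\subset E_R(x)$ satisfies*

$$
h(\Omega)\ge\sum_{y\in\Omega}\mathfrak m^\Omega(y)\kappa(x,y)-\sum_z\mu(x,z)\min\Big\{\frac{d(x,z)}R,\ 2\Big\}.
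$$

*In particular, (2) holds whenever $\mathcal H_x\ge\Lambda$ and $\kappa(x,y)\ge K$ for all $y\in E_R(x)$.*

Thus some pairs may have negative curvature, and even very long steps from $x$ are charged at most twice their probability.

Next take $\varepsilon=1$ and bound the minimum in (3) by $\gamma+1\le2\gamma$. This gives

$$
\sum_{x,y}\pi(x,y)\kappa(x,y)\le4\sqrt{1+4\ell}\,\big(h(A)+h(B)\big).
$$

We apply this to subsets attaining the two Dirichlet constants, with $\ell=\log(D/R)$.

**Corollary 3.3 (Two sets).** *Let $A,B$ be disjoint and nonempty. If $\kappa\ge K$ and $R\le d\le D$ on $A\times B$, then*

$$
\mathcal I^D_A+\mathcal I^D_B\ge\frac{K}{4\sqrt{1+4\log(D/R)}}. \tag{4}
$$

### 3.2 Curvature Across a Cut

The loss in (4) disappears for $h(A)+h(B)$ when the sets are complementary and curvature is controlled in both directions.

**Theorem 3.4 (Cut inequality).** *Let $g:\mathcal V\to\mathbb R$, and suppose that $\kappa(x,y)\ge K$ whenever $g(x)\ne g(y)$. Then*

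$$
\langle g,\mathcal Lg\rangle\ge K\operatorname{Var}(g).
$$

*In particular, if $\kappa(x,y)\ge K$ and $\kappa(y,x)\ge K$ for all $x\notin\Omega$ and $y\in\Omega$, then*

$$
\mathfrak m(\partial\Omega)\ge K\,\mathfrak m(\Omega)\big(1-\mathfrak m(\Omega)\big). \tag{5}
$$

**Corollary 3.5 (All radii).** *If $\kappa\ge K>0$ on all ordered pairs with an entry in $U$, then $\mathcal I^D_U\ge K(1-\mathfrak m(U))$. For $U=E_R(x)$, this bound is positive for every $R>0$. If (H) also holds, it is at least $K+\Lambda/R$.*

Both statements are proved in Appendix A.3.

## 4 Sharpness of the Bounds

In CURC, the same weights determine both the walk and the distance. We first show that any reversible walk can nevertheless be combined with any distance, up to a vanishing error.

**Proposition 4.1 (Realization).** *Let $S$ be a finite set with $|S|\ge2$ and an asymmetric distance $\varrho$. Let $P$ be an irreducible Markov kernel on $S$, with holding allowed, that is reversible for the probability measure $\nu$. For $s\ne t$, put*

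$$
\kappa_P(s,t)=1-\frac{\mathcal W_1^\varrho(P(s,\cdot),P(t,\cdot))}{\varrho(s,t)}.
$$

*There are propagation graphs on $S\times\{0,1\}^k$, with fibres $F_s=\{s\}\times\{0,1\}^k$, for which the following hold as $k\to\infty$, uniformly over distinct $u\in F_s$ and $v\in F_t$:*

1. *$\varrho(s,t)\le d(u,v)\le\varrho(s,t)+1/k$ for large $k$.*
2. *$\mathfrak m(F_s)\to\nu(s)$ and $\mu_u(F_t)\to P(s,t)$.*
3. *$\kappa_{\rm CURC}(u,v)\ge\kappa_P(s,t)-o(1)$ if $s\ne t$, and $\kappa_{\rm CURC}(u,v)\to1$ if $s=t$.*

*If $\varrho$ is symmetric, so are the weights.*

**Theorem 4.2 (Optimality).**

- **(a)** *Let $0<K<1$, $\Lambda<0$ and $0<R<D$. The infimum of $\mathcal I^D_{E_R(x)}$ over propagation graphs satisfying (H) is exactly $\max\{K+\Lambda/R,\ 0\}$.*
- **(b)** *Let $K,b\in(0,1)$. There is a sequence of propagation graphs and sets $\Omega$ with $\kappa_{\rm CURC}\ge K-o(1)$ on all pairs, $\mathfrak m(\Omega)\to b$ and $\mathfrak m(\partial\Omega)\to Kb(1-b)$.*
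- **(c)** *Let $0<K<1/2$. For arbitrarily large $D/R$, there is a propagation graph with a partition $\mathcal V=A\sqcup B$ such that $\kappa_{\rm CURC}\ge K$ and $R\le d\le D$ on $A\times B$, but*

$$
h(A)+h(B)\le\frac{15K}{\sqrt{\log(D/R)}}.
$$

The proofs are in Appendices A.4 and A.5. Part (c) shows that (4) has the correct order. It also shows that curvature in one direction cannot imply (5), even up to a constant factor.

## 5 Conclusion and Future Work

The optimal constant in the isoperimetric theorem of Lin et al. is $K+\Lambda/R$, and the theorem extends to base sets and averaged curvature. Curvature in both directions across a cut controls the cut without loss. Curvature in one direction does so with a loss of exact order $\sqrt{1+\log(D/R)}$. Our example for this loss has a highly asymmetric distance. We do not know whether (4) holds with an absolute constant in the denominator when $d$ is symmetric.

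## Appendix A: Detailed Proofs

### A.1 Testing Curvature by Duality

We need only the easy direction of Kantorovich duality. The lemma below is a two-function form of the curvature test of Münch and Wojciechowski (2019).

**Lemma A.1.** *Let $x\ne y$. Suppose that $F(z)+G(w)\le d(z,w)$ for all $z,w$, with equality at $(x,y)$. Then*

$$
\kappa(x,y)\,d(x,y)\le\mathcal LF(x)+\mathcal LG(y).
$$

*Proof.* Integrating the hypothesis against an optimal coupling gives

$$
\mathcal W_1(\mu_x^\alpha,\mu_y^\alpha)\ge\sum_zF(z)\mu_x^\alpha(z)+\sum_wG(w)\mu_y^\alpha(w)=d(x,y)-\alpha\big(\mathcal LF(x)+\mathcal LG(y)\big).
$$

Rearrange and take the supremum over $\alpha$. ∎

Call $f$ *1-Lipschitz* if $f(w)-f(z)\le d(z,w)$ for all $z,w$. For such $f$ and $x\neq y$, the choice $F=-f$, $G=f$ gives

$$
f(y)-f(x)=d(x,y)\quad\Longrightarrow\quad\mathcal Lf(y)-\mathcal Lf(x)\ge\kappa(x,y)\,d(x,y). \tag{6}
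$$

### A.2 The Base Set Inequality

*Proof of Theorem 3.1.* We may assume $\ell>0$. The case $\ell=0$ then follows by letting $\ell\downarrow0$ and passing to a convergent subsequence of the measures $\pi$. Put $\tau=\ell/\varepsilon$.

**Step 1: the transport plan.** For a probability measure $\pi$ on $A\times B$ with second marginal $\mathfrak m^B$, write its first marginal as $p\,\mathfrak m^A$. By compactness, we can choose $\pi$ to minimize

$$
\sum_{x,y}\pi(x,y)\log d(x,y)+\frac\tau2\sum_{x\in A}\mathfrak m^A(x)p(x)^2 .
$$

Put $\phi=\tau p$ and $\psi(y)=\min_{x'\in A}\big(\log d(x',y)+\phi(x')\big)$ for $y\in B$. Moving a little mass from $(x,y)$ to $(x',y)$ cannot lower the objective. Differentiating this perturbation shows that

$$
\log d(x,y)+\phi(x)=\psi(y)\qquad\text{whenever }\pi(x,y)>0. \tag{7}
$$

Some $x'\in A$ has $p(x')\le1$. If $p(x)>0$, then (7) gives $\phi(x)\le\phi(x')+\ell\le\tau+\ell$. Therefore

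$$
0\le\phi\le\tau+\ell=\frac{\gamma^2-1}2,\qquad p\le1+\varepsilon. \tag{8}
$$

**Step 2: truncated potentials.** Write $[t]_a^b=\max\{a,\min\{t,b\}\}$. For $x\in A$ and $y\in B$, define

$$
\xi_x(z)=\begin{cases}[\phi(x)-\phi(z)]_{-\gamma-1}^{\gamma-1},&z\in A,\\ -\min\{d(x,z)/R,\ \gamma+1\},&z\notin A,\end{cases}
\qquad
\eta_y(w)=\begin{cases}[\psi(w)-\psi(y)]_{-\gamma}^{\gamma},&w\in B,\\ -\gamma,&w\notin B.\end{cases}
$$

Suppose $\pi(x,y)>0$. We claim that

$$
1+\xi_x(z)+\eta_y(w)\le\frac{d(z,w)}{d(x,y)}\qquad(z,w\in\mathcal V). \tag{9}
$$

We always have $\xi_x\le\gamma-1$ and $\eta_y\le\gamma$. So the left side is nonpositive if $\xi_x(z)=-\gamma-1$ or $\eta_y(w)=-\gamma$. Assume that neither equality holds. Then $w\in B$ and $\eta_y(w)\le\psi(w)-\psi(y)$.

If $z\in A$, then also $\xi_x(z)\le\phi(x)-\phi(z)$. By (7) and the definition of $\psi$,

$$
1+\xi_x(z)+\eta_y(w)\le1+\log\frac{d(z,w)}{d(x,y)}\le\frac{d(z,w)}{d(x,y)}.
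$$

If $z\notin A$, then $\xi_x(z)=-d(x,z)/R$. The case $z=x$, which is already proved, and the triangle inequality give

$$
1+\eta_y(w)\le\frac{d(x,w)}{d(x,y)}\le\frac{d(x,z)}R+\frac{d(z,w)}{d(x,y)}.
$$

This proves (9). Equality holds at $(z,w)=(x,y)$, since $\xi_x(x)=\eta_y(y)=0$. Lemma A.1, with $F=d(x,y)(1+\xi_x)$ and $G=d(x,y)\eta_y$, yields

$$
\kappa(x,y)\le-\sum_z\mu(x,z)\xi_x(z)-\sum_w\mu(y,w)\eta_y(w).
$$

**Step 3: averaging.** Integrating against $\pi$ gives

$$
\sum_{x,y}\pi(x,y)\kappa(x,y)\le-\frac1{\mathfrak m(A)}\sum_{x\in A,\ z\in\mathcal V}\mathfrak m_{xz}\,p(x)\xi_x(z)-\frac1{\mathfrak m(B)}\sum_{y\in B,\ w\in\mathcal V}\mathfrak m_{yw}\,\eta_y(w). \tag{10}
$$

For $y,w\in B$ we have $\eta_y(w)=-\eta_w(y)$. These terms cancel, so the second term of (10), including its sign, equals $\gamma h(B)$.

For the first term, take $x,z\in A$ with $t=\phi(x)-\phi(z)\ge0$. Then

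$$
\tau\big(p(x)\xi_x(z)+p(z)\xi_z(x)\big)=t\min\{t,\gamma-1\}-\phi(z)\big(\min\{t,\gamma+1\}-\min\{t,\gamma-1\}\big).
$$

If $t\le\gamma-1$, this equals $t^2$. If $t>\gamma-1$, the last bracket equals $\min\{t-\gamma+1,2\}$, which is at most $2t/(\gamma+1)$. By (8), the whole expression is then at least

$$
t(\gamma-1)-\frac{\gamma^2-1}2\cdot\frac{2t}{\gamma+1}=0.
$$

Since $\mathfrak m_{xz}=\mathfrak m_{zx}$, the pairs inside $A$ contribute a nonpositive amount to the right side of (10). For $z\notin A$, we use $p\le1+\varepsilon$ and the definition of $\xi_x(z)$. This gives (3). ∎

### A.3 The Cut Inequality

*Proof of Theorem 3.4.* Fix $K'<K$ and consider the quadratic form

$$
Q(f)=\langle f,\mathcal Lf\rangle-K'\operatorname{Var}(f).
$$

It is unchanged by adding constants, and the 1-Lipschitz functions of mean zero form a compact set. Hence some $f$ of mean zero minimizes $Q$ among all 1-Lipschitz functions. Put $w=\mathcal Lf-K'f$. The derivative of $Q$ at $f$ in the direction $\mathbf 1_v$ is $2\mathfrak m(v)w(v)$.

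Write $u\preceq v$ if $f(v)-f(u)=d(u,v)$. This relation is transitive by the triangle inequality and the Lipschitz condition. It is antisymmetric because $u\prec v$ forces $f(u)<f(v)$. So it is a partial order.

If $v$ is maximal, all constraints $f(z)-f(v)\le d(v,z)$ with $z\ne v$ are strict. Thus $f-t\mathbf 1_v$ is 1-Lipschitz for small $t>0$. Likewise, $f+t\mathbf 1_u$ is 1-Lipschitz for small $t>0$ if $u$ is minimal. Since $f$ minimizes $Q$,

$$
w(v)\le0\le w(u)\qquad\text{for all maximal }v\text{ and minimal }u. \tag{11}
$$

On the other hand, (6) gives

$$
x\prec y\ \text{ and }\ g(x)\ne g(y)\quad\Longrightarrow\quad w(y)-w(x)\ge(K-K')\,d(x,y)>0. \tag{12}
$$

Suppose that such a pair $x\prec y$ exists. Choose a minimal $u\preceq x$ and a maximal $v\succeq y$.

- If $g(u)\ne g(v)$, then (12) gives $w(u)<w(v)$.
- If $g(u)=g(v)$, some $z\in\{x,y\}$ has a different value of $g$. Then $u\prec z\prec v$, and (12) gives $w(u)<w(z)<w(v)$.

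Both cases contradict (11).

Hence $f(y)-f(x)<d(x,y)$ for every ordered pair with $g(x)\ne g(y)$. It follows that $f+tg$ and $f-tg$ are both 1-Lipschitz for small $t>0$. Therefore

$$
0\le Q(f+tg)+Q(f-tg)-2Q(f)=2t^2Q(g).
$$

Let $K'\uparrow K$. For (5), take $g=\mathbf 1_\Omega$. ∎

*Proof of Corollary 3.5.* For nonempty $\Omega\subset U$, inequality (5) gives $h(\Omega)\ge K(1-\mathfrak m(U))$. This is positive for $U=E_R(x)$, because $x\notin E_R(x)$.

Under (H), apply (6) to $\rho=d(x,\cdot)$, noting that $\mathcal L\rho(x)=\mathcal H_x$. We obtain $\mathcal L\rho\ge K\rho+\Lambda$ on $\mathcal V$. Since $\mathcal L\rho$ has mean zero,

$$
KR\,\mathfrak m(E_R(x))\le K\langle\rho,1\rangle\le-\Lambda,
$$

which is the last assertion. ∎

### A.4 Realization by Reciprocal Edge Weights

*Proof of Proposition 4.1.* Let $|\beta-\beta'|$ denote Hamming distance. For distinct $u=(s,\beta)$ and $v=(t,\beta')$, set

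$$
\omega(u,v)=\begin{cases}1/\varrho(s,t),&\beta=\beta',\\ k^2,&s=t\text{ and }|\beta-\beta'|=1,\\ 2^{-k/2}\,\nu(s)P(s,t),&\text{otherwise.}\end{cases}
$$

The first two kinds of edges make the graph strongly connected. The weights are symmetric if $\varrho$ is. Implied constants below may depend on $S$, $\varrho$ and $P$.

**Distances.** The function $\varrho(s,t)+|\beta-\beta'|/k^2$ satisfies the triangle inequality, and it is the length of a path using the first two kinds of edges. Once $2^{k/2}>1+\max\varrho$, no edge is shorter than the value of this function at its endpoints. So the function equals $d(u,v)$, which proves item 1.

**Transitions.** We have

$$
\sum_{v\in F_t}\omega(u,v)=2^{k/2}\nu(s)P(s,t)+O(k^3).
$$

The weights are invariant under translations of the cube. Hence $W_k(s,t)=\sum_{v\in F_t}W(u,v)$ does not depend on $u\in F_s$, and $W_k\to P$.

By uniqueness, $\mathfrak m$ is translation invariant too. So $\mathfrak m(u)=2^{-k}\nu_k(s)$, where $\nu_k$ is stationary for $W_k$. Every limit point of $\nu_k$ is stationary for $P$, so $\nu_k\to\nu$. Translation invariance also gives $\sum_{v\in F_t}W(v,u)=W_k(t,s)$. By reversibility of $P$,

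$$
\mu_u(F_t)=\tfrac12\Big(W_k(s,t)+\frac{\nu_k(t)}{\nu_k(s)}W_k(t,s)\Big)\longrightarrow P(s,t).
$$

This proves item 2.

**Curvature.** Let $s\ne t$. Couple the projections of $\mu_u$ and $\mu_v$ to $S$ optimally, and then sample within the fibres from the conditional laws. By items 1 and 2, the cost is at most $\mathcal W_1^\varrho(P(s,\cdot),P(t,\cdot))+o(1)$. Also $d(u,v)\ge\varrho(s,t)$, which gives the first part of item 3.

Now let $s=t$. Then $\mu_u(z)=\mu_v(z)$ unless the cube coordinate of $z$ is within Hamming distance one of $\beta$ or $\beta'$. There are $O(k)$ such vertices $z$, and each entry of $\mu$ is $O(k^22^{-k/2})$. Distances are bounded, so $\mathcal W_1(\mu_u,\mu_v)=O(k^32^{-k/2})$. Since $d(u,v)\ge k^{-2}$, the curvature tends to $1$. ∎

### A.5 Extremal Examples

*Proof of Theorem 4.2 (a) and (b).* Take $S=\{0,1\}$ with both distances equal to $R$. Let $P(0,1)=p$ and $P(1,0)=q$, where $p,q>0$ and $p+q<1$. Then $\kappa_P=p+q$ in both directions. In the graphs of Proposition 4.1, fix $x\in F_0$. For large $k$ we have $E_R(x)=F_1$ and $d(x,\cdot)\le R+1/k$. Moreover,

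$$
\min\kappa_{\rm CURC}\ge p+q-o(1),\qquad\mathcal H_x\to-pR,\qquad h(F_1)\to q,\qquad\mathfrak m(F_1)\to\frac p{p+q}.
$$

For (a), choose $p<\min\{K,-\Lambda/R\}$ and $K-p<q<1-p$. Then (H) holds for large $k$, so the infimum is at most $q$. We can take $q$ arbitrarily close to $\max\{K+\Lambda/R,0\}$. Corollary 3.2 gives the matching lower bound.

For (b), take $p=Kb$, $q=K(1-b)$ and $\Omega=F_1$. ∎

*Proof of Theorem 4.2 (c).* Fix $n\ge1$, and put $N=n^2$ and $M=4^N$. Let $S=A_0\sqcup B_0$, where

$$
A_0=\{a_*,a_1,\dots,a_N\},\qquad B_0=\{b_*,b_1,\dots,b_N\}.
$$

**Distance.** For distinct $s,t\in S$, set

$$
\varrho(s,t)=\begin{cases}1,&s=b_*\text{ or }t=a_*,\\ 2M,&s=a_*\text{ or }t=b_*,\\ 2^{i+j},&(s,t)=(a_i,b_j),\ 1\le i,j\le N,\\ M,&\text{otherwise.}\end{cases}
$$

The cases are disjoint. We check $\varrho(s,t)\le\varrho(s,z)+\varrho(z,t)$ for distinct $s,z,t$.

- If $z$ is starred, or $s=a_*$, or $t=b_*$, then a term on the right equals the maximum value $2M$.
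- If $s=b_*$ or $t=a_*$, then the left side equals the minimum value $1$.
- Otherwise all three states are unstarred. The pairs $(s,z)$ and $(z,t)$ cannot both have the form $(a_i,b_j)$. So the right side is at least $M$, and the left side is at most $M$.

**Kernel.** From $a_i$, draw $\zeta$ uniformly from $\{-n,\dots,n+1\}$. Move to $a_{i+\zeta}$ if $\zeta\le n$ and $1\le i+\zeta\le N$, and to $b_*$ otherwise. Let $r_i=P(a_i,b_*)$. Then

$$
r:=\sum_{i=1}^Nr_i=\frac{N+\sum_{|\zeta|\le n}|\zeta|}{2n+2}=\frac{n^2+n(n+1)}{2n+2}\le n.
$$

From $b_*$, move to $a_i$ with probability $r_i/(2r)$ and to $a_*$ with probability $1/2$. Define the moves from $b_i$ and $a_*$ by exchanging the letters $a$ and $b$.

This chain is irreducible. It is reversible for the measure giving mass $1$ to each unstarred state and $2r$ to each starred state. In this normalization, the flow across the partition is $3r$ in each direction, and each side has mass at least $N$. Hence

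$$
h(A_0)+h(B_0)\le6/n.
$$

**Curvature.** We show that $\kappa_P\ge1/2$ on $A_0\times B_0$. From $(a_i,b_j)$, couple the two draws by

$$
\zeta+\zeta'\equiv-1\pmod{2n+2}.
$$

If neither walk reaches a starred state, then $|\zeta|,|\zeta'|\le n$. This forces $\zeta+\zeta'=-1$, so the distance is halved. Otherwise the first walk is at $b_*$ or the second is at $a_*$, and the new distance is $1\le2^{i+j}/2$.

Every other pair in $A_0\times B_0$ has distance $2M$. A step from $A_0$ never ends at $a_*$, and a step from $B_0$ never ends at $b_*$. So the new distance is at most $M$ under any coupling.

**Conclusion.** Choose $\theta$ with $2K<\theta<\min\{1,\,2.1K\}$, and replace $P$ by $(1-\theta)I+\theta P$. Letting both walks hold together shows that the curvature on $A_0\times B_0$ is at least $\theta/2>K$. The sum $h(A_0)+h(B_0)$ is now at most $6\theta/n<12.6K/n$.

Apply Proposition 4.1 with $k$ large, and let $A$ and $B$ be the unions of the fibres over $A_0$ and $B_0$. Both strict inequalities persist. Distances from $A$ to $B$ lie between $R=4$ and $D=4M$, and $\log(D/R)=n^2\log4$. Since $12.6\sqrt{\log4}<15$, the claim follows. ∎

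## Appendix B: Related Works

**Curvature at a base vertex.** Ozawa et al. (2020) derive (1) for unit edge lengths by summing the comparison $\mathcal L\rho\ge K\rho+\Lambda$, with $\rho=d(x,\cdot)$, over a set. That comparison extends one of Münch and Wojciechowski (2019). Lin et al. (2024) carry the argument over to reciprocal lengths.

The special case (2) also has a short proof by the classical method of positive supersolutions (see Münch, 2023, Lemma 3.5), because $\mathcal L\rho\ge(K+\Lambda/R)\rho$ on $E_R(x)$. That argument does not provide the base sets or the truncation in Theorem 3.1.

**Global curvature bounds.** The Lichnerowicz inequality gives (5) under a curvature bound on all pairs. Fathi and Shu (2018, Lemma 5.1) prove a related $L^1$ transport inequality. For undirected graphs with unit edge lengths, (5) can be obtained in that spirit by summing the Laplacian of a Kantorovich potential over each side of the cut. For general lengths, this argument loses the ratio between the longest cut edge and the transport distance of the two sides. Theorem 3.4 has no such loss.

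Münch (2023) bounds the isoperimetric profile under global nonnegative Ollivier curvature, in terms of the minimal transition rate and the observable diameter. Chen, Chen and Zhang (2026) obtain isoperimetric inequalities from Bakry–Émery type conditions. These bounds can be stronger for small sets, but they require global hypotheses that are absent here.

**Local and integral curvature.** Liu and Xia (2025) estimate the curvature of edges in a cut of an unweighted graph in order to study edge-connectivity. Ramos Olivé (2025) proves a Lichnerowicz-type estimate under an integral curvature condition, which is informative only when the graph is positively curved. The results above allow arbitrary asymmetric distances, and they allow arbitrarily negative curvature outside the pairs named in their hypotheses.
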